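\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Round-Optimal Policy Optimization via Debiased REPS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Relative entropy policy search} (REPS) recasts reinforcement learning as the minimization of one convex function. That function is not an average over observed transitions, and its sample version is biased. We determine what it costs to remove the bias, counting \emph{rounds} of supervised learning: each round approximately minimizes an expected loss on single transitions of a behavior policy. Let $H=1/(1-\gamma)$, and let $C$ bound the second moment of the density ratio of one near-optimal policy. We show that alternating the biased, quadratically regularized REPS objective with a least-squares correction finds a policy of normalized suboptimality $\epsilon$ in $O(\sqrt{CH}/\epsilon)$ rounds. This is sublinear in the horizon, does not depend on the number of states, and holds for convex function classes without Bellman completeness. We then prove that, whenever this bound is below $H$, it is optimal up to logarithmic factors among all algorithms that minimize single-transition losses, convex or not, to an inverse-polynomial accuracy that is independent of the number of states. In particular, a single loss would have to be minimized to accuracy $\exp(-\widetilde\Omega(\sqrt H))$.
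\end{abstract}

\section{Introduction}

Relative entropy policy search \citep{peters} rests on an appealing idea. Once the linear program of a Markov decision process (MDP) is regularized, its dual is an unconstrained convex function of the state values, and a policy can be read off the minimizer. If this function were an average over data, reinforcement learning (RL) would be an instance of supervised learning.

It is not, because it applies a nonlinear function to an expectation over the next state. \citet{pacchiano} isolated the two resulting obstacles: an approximate minimizer must be converted into a good policy, and one transition does not give an unbiased gradient. They overcame both in tabular MDPs, at a rate of order $\epsilon^{-8}$, by estimating the advantage of each state-action pair separately. They left open whether the dual approach is inherently limited compared with saddle-point methods, whether it extends to function approximation, and what can be guaranteed when REPS is iterated.

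In a large state space no pair is seen twice, so their estimator is unavailable. What remains is the basic operation of supervised learning: choose a loss on single transitions $(s,a,s')$ and approximately minimize its expectation. Call this a \emph{round}. The hope behind REPS is that one round is enough. Fitted value iteration uses about $H=1/(1-\gamma)$ rounds, one for each update of its target. We show that the right number is
\[
\widetilde\Theta\big(\sqrt{CH}/\epsilon\big)
\]
in the range where this is at most $H$. Here $C$ measures how well the data cover one near-optimal policy, and returns are normalized to $[0,1]$.

The upper bound uses the biased objective as it stands. That objective solves a relaxed problem in which the agent may also reweight the outcomes of its actions. One such problem carries information across the whole horizon, and a Lagrange multiplier gradually removes the extra freedom. The multiplier has to learn only the temporal-difference error of the optimal value function, whose size is $\sqrt H$, and not the value function itself, whose size is $H$.

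The lower bound uses only the fact that an expected loss is linear in the transition kernel. If the kernel moves along a martingale, an approximate minimizer rarely needs to change. We construct a martingale of MDPs along which the near-optimal policy changes exponentially many times.

\section{Related Work}

The difficulty with next-state expectations is the double sampling problem of \citet{baird}. Besides \citet{pacchiano}, the closest work on REPS is that of \citet{basserrano}, who control the bias of their empirical objective by taking small steps. Their analysis assumes a factored linear MDP in which all policies have comparable visitation distributions. Regularizers other than relative entropy appear in \citet{belousov}, and the one-sample objective we start from is of the kind used by \citet{optidice}. Double sampling can also be sidestepped for slowly varying kernels \citep{zhu} and, in policy evaluation, for reversible chains \citep{ollivier}. We impose no such structure on the dynamics.

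The standard reduction of RL to supervised learning is fitted value iteration \citep{munos,chen}. It solves $\widetilde O(H)$ regressions and needs Bellman completeness and coverage of all policies. \citet{weissmann} study how often its targets should be updated. \citet{goyal} show that methods built from Bellman backups cannot be accelerated in general. Our algorithm lies outside that class, and our lower bound allows arbitrary losses. \citet{rohatgi} ask which supervised learning oracles are needed for exploration, whereas we ask how many adaptive calls are needed when the data are given.

Saddle-point methods learn from partial coverage when values and density ratios are realizable \citep{jiang,zhan,rashidinejad,ozdaglar}, and realizability of values alone is not enough \citep{foster}. Our assumptions are of the same type. These methods call a min-max solver. If that solver is replaced by alternating least-squares steps, the usual bound for bilinear games, proportional to the product of the two radii, gives $H\sqrt C/\epsilon$ rounds. We know of no earlier bound for policy optimization that is sublinear in $H$ and independent of the size of the state space.

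Several of our tools are classical. The iteration is the alternating direction method of multipliers \citep{gabay}, and Lemma~\ref{lem:admm} is an inexact form of its ergodic analysis \citep{he}. Pricing foresight of the next state is the idea behind progressive hedging \citep{rockafellar} and information relaxation \citep{brown}. The factor $\sqrt H$ comes from a total variance argument, as in \citet{azar}. Our oracle model is in the spirit of statistical queries \citep{kearns}, and the switch in the lower bound is a classical analogue of the quantum Zeno effect \citep{misra}.

\section{Contributions}

\begin{enumerate}
\item We give an iterated form of REPS in which every step is a convex problem with unbiased single-transition gradients. It finds an $\epsilon$-optimal policy in $O(\sqrt{CH}/\epsilon)$ rounds (Theorem~\ref{thm:upper}). Each problem is solved only approximately and only within a function class, and the errors do not accumulate.
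\item All rounds can share one dataset, whose size is of order $\epsilon^{-2}$ for classes of bounded statistical complexity and does not depend on the number of states (Theorem~\ref{thm:samples}).
\item We prove a lower bound that matches the number of rounds in $H$, $C$ and $\epsilon$ simultaneously (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). It implies that in large state spaces no single objective overcomes both obstacles above (Corollary~\ref{cor:single}).
\end{enumerate}

\section{Background}

\subsection{RL as an LP}

Let $(\cS,\cA,P,r,\mu,\gamma)$ be a discounted MDP with rewards $r(s,a)\in[0,1]$ and initial distribution $\mu$. The sets $\cS$ and $\cA$ are finite but arbitrarily large. A policy $\pi$ has a value function $v^\pi:\cS\to[0,H]$, a normalized discounted visitation distribution $\lambda^\pi$ on $\cS\times\cA$, and a normalized return
\[
J(\pi)=\E_{\lambda^\pi}[r]=(1-\gamma)\E_\mu[v^\pi]\in[0,1].
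\]
We write $v^\star$ and $J^\star$ for the optimal values, and call $\pi$ \emph{$\epsilon$-optimal} if $J^\star-J(\pi)\le\epsilon$.

A \emph{transition} is a triple $e=(s,a,s')$. In an expectation $\E_\lambda$, the next state is drawn from $P(\cdot|s,a)$. For $v:\cS\to\mathbb R$ define
\[
\Delta v(e)=\gamma v(s')-v(s),\qquad \widehat A^v=r+\Delta v,\qquad A^v(s,a)=\E[\widehat A^v\mid s,a].
\]
Thus $A^v$ is the advantage and $\widehat A^v$ is its one-sample version. If $0\le v\le H$ then $|\widehat A^v|\le H$. A nonnegative $\lambda$ is the visitation distribution of a stationary policy if and only if \citep{puterman}
\begin{equation}\label{eq:flow}
\E_\lambda[\Delta v]=-(1-\gamma)\E_\mu[v]\quad\text{for all } v.
\end{equation}
Policy optimization is the linear program of maximizing $\E_\lambda[r]$ under these constraints.

\begin{assumption}[Behavior data]\label{as:data}
Transitions are drawn from $q=\lambda^{\pi_b}$ for a known behavior policy $\pi_b$.
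\end{assumption}

\subsection{Regularized Policy Search}

Write $\lambda=wq$ and subtract $\frac1{2\eta}\E_q[(w-1)^2]$ from the objective. Up to scaling, this is the Tsallis regularizer of order two considered by \citet{pacchiano}. Up to a constant, the dual function is
\begin{equation}\label{eq:dual}
(1-\gamma)\E_\mu[v]+\frac1{2\eta}\E_q\big[(1+\eta A^v)_+^2\big].
\end{equation}
The \emph{biased} objective replaces $A^v$ by $\widehat A^v$. It is the exact dual of a relaxed program in which $w$ may depend on $s'$ as well as on $(s,a)$.

We use compact convex function classes $\cG\subseteq[0,W]^{\cS\times\cA}$ and $\cV\subseteq[0,H]^{\cS}$. Given a floor $\xi>0$, each $g\in\cG$ defines a policy
\[
\pi_g(a|s)\propto\pi_b(a|s)\,\big(g(s,a)+\xi\big).
\]

\begin{assumption}[One covered policy]\label{as:cover}
Some policy $\pi^\circ$ has $\lambda^{\pi^\circ}=w^\circ q$ with $w^\circ\in\cG$ and $\E_q[(w^\circ)^2]\le C$.
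\end{assumption}

\begin{assumption}[Realizable values]\label{as:real}
For every $\pi=\pi_g$ with $g\in\cG$, the class $\cV$ contains
\[
f^\pi=\frac{v^\star+v^\pi}{2}-\frac{(v^\star-v^\pi)^2}{4H}.
\]
\end{assumption}

Since $\E_q[w^\circ]=1$, we have $C,W\ge1$. The function $f^\pi$ takes values in $[0,H]$, so Assumption~\ref{as:real} is automatic for $\cV=[0,H]^\cS$. If a finite class $\cV_0\subseteq[0,H]^\cS$ contains all the value functions involved, one can take for $\cV$ a convex hull of $|\cV_0|^2$ functions. Neither class has to be closed under any operator.

\subsection{Rounds of loss minimization}

\begin{definition}
A \emph{single-transition loss} is a real function $\ell(\theta,e)$, where $\theta$ ranges over an arbitrary set, normalized so that $|\ell(\theta,e)-\ell(\theta',e)|\le1$. A \emph{$\delta$-oracle} assigns to each such loss a parameter $\theta$ with
\[
\E_q[\ell(\theta,e)]\le\inf_{\theta'}\E_q[\ell(\theta',e)]+\delta.
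\]
\end{definition}

\begin{definition}
An \emph{$(R,M,\delta)$-algorithm} knows $\cS,\cA,r,\mu,\gamma$ and $q$, but not $P$. In each of $R$ rounds it submits up to $M$ losses to a $\delta$-oracle, chosen using the earlier answers and its own randomness. It then returns a policy. It \emph{solves} an instance if, for every $\delta$-oracle, this policy is $\epsilon$-optimal with probability at least $2/3$.
\end{definition}

Stochastic gradient descent and empirical risk minimization give guarantees of this form, at a cost polynomial in $1/\delta$. We are interested in $M$ and $1/\delta$ that are polynomial in the problem parameters and independent of $|\cS|$.

\section{Debiased Relative Entropy Policy Search}

Algorithm~\ref{alg} maintains a weight $g_t$ that cannot see the next state, a weight $w_t$ that can, and a multiplier $u_t$ that accumulates their difference.

\begin{algorithm}[ht]
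\caption{Debiased REPS}\label{alg}
\textbf{Input:} number of iterations $T$, coverage bound $C$, classes $\cV$ and $\cG$.

Set $\eta=\frac14\sqrt{C/H}$, $\xi=\sqrt{CH}/T$, $g_0\equiv1$ and $u_0\equiv0$. For $t=1,\dots,T$:
\begin{enumerate}
\item \emph{REPS step.} Let $v_t$ approximately minimize, over $v\in\cV$,
\[
\E\Big[\tfrac12\big(g_{t-1}-u_{t-1}+\eta\widehat A^v\big)_+^2-\eta\,\Delta v\Big],
\]
and set $w_t=(g_{t-1}-u_{t-1}+\eta\widehat A^{v_t})_+$.
\item \emph{Regression step.} Let $g_t$ approximately minimize $\E[\frac12(g-w_t-u_{t-1})^2]$ over $g\in\cG$, and set $u_t=u_{t-1}+w_t-g_t$.
\end{enumerate}
\textbf{Return:} $\pi_{\bar g}$, where $\bar g=\frac1T\sum_{t=1}^Tg_t$.
\end{algorithm}

By \eqref{eq:flow}, the first REPS step minimizes the biased version of \eqref{eq:dual}. Later steps change only the offset inside the square. The functions $w_t$ and $u_t$ are never fitted: they are explicit expressions in the earlier $v$'s and $g$'s. On a fixed dataset, $u_t$ is one stored number per transition.

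\subsection{Structural results}

Our first lemma converts a solution of the relaxed program into a policy. It says that a discrepancy between $w$ and $g$ costs only $H/\xi$ times its \emph{square}.

\begin{lemma}\label{lem:round}
Let Assumption~\ref{as:data} hold, let $g\in\cG$, and put $f=f^{\pi_g}$. There is a function $F_g$ on transitions such that, at every transition and for every number $w\ge0$,
\begin{equation}\label{eq:pointwise}
2\big(wr+(w-1)\Delta f\big)-\frac{4H}{\xi}(w-g)^2\le F_g,
\end{equation}
and
\begin{equation}\label{eq:mean}
\E_q[F_g]\le J^\star+J(\pi_g)+3\xi.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:round}. The second lemma shows that the iteration controls the same penalized quantity. Let $\nu$ be any distribution on transitions, let $\|\cdot\|$ be the norm of $L^2(\nu)$, and define
\[
\Phi(w)=\min_{v\in\cV}\E_\nu\big[wr+(w-1)\Delta v\big],\qquad B=W+\eta H,\qquad \bar w=\frac1T\sum_{t=1}^Tw_t.
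\]

\begin{lemma}\label{lem:admm}
Run Algorithm~\ref{alg} with expectations under $\nu$, and suppose that each minimization is solved to within $\alpha^2/2$ of the minimum over its class. Then $|u_t|\le B$ and $0\le w_t\le2B$ for all $t$, and for every $w^\circ\in\cG$,
\[
\Phi(\bar w)-\frac{T}{2\eta}\|\bar w-\bar g\|^2\ \ge\ \Phi(w^\circ)-\frac{\|w^\circ-1\|^2}{2\eta T}-\frac{8B\alpha}{\eta}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:admm}. The parameters satisfy $T/\eta=4H/\xi$, $1/(\eta T)=4\xi/C$ and $B/\eta\le5HW$. We have $\bar g\in\cG$ by convexity, so $f^{\pi_{\bar g}}\in\cV$ under Assumption~\ref{as:real}. Averaging \eqref{eq:pointwise} under $\nu$ with $w=\bar w(e)$ and applying Lemma~\ref{lem:admm} gives
\begin{equation}\label{eq:master}
\E_\nu[F_{\bar g}]\ \ge\ 2\Phi(w^\circ)-\frac{4\xi}{C}\|w^\circ-1\|^2-80HW\alpha.
\end{equation}

\subsection{Convergence rates}

\begin{theorem}\label{thm:upper}
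Let Assumptions~\ref{as:data}--\ref{as:real} hold. Suppose that each of the $2T$ minimizations in Algorithm~\ref{alg} has excess risk at most $\alpha^2/2$ under $q$, within its class. Then
\[
J^\star-J(\pi_{\bar g})\ \le\ 2\big(J^\star-J(\pi^\circ)\big)+\frac{7\sqrt{CH}}{T}+80HW\alpha.
\]
\end{theorem}

\begin{proof}
Let $\nu$ be the law of a transition from $q$. Both $q$ and $w^\circ q$ satisfy \eqref{eq:flow}, so $\E_q[(w^\circ-1)\Delta v]=0$ for all $v$, and $\Phi(w^\circ)=J(\pi^\circ)$. Also $\|w^\circ-1\|^2\le C$. By \eqref{eq:mean} and \eqref{eq:master},
\[
J^\star+J(\pi_{\bar g})+3\xi\ \ge\ 2J(\pi^\circ)-4\xi-80HW\alpha.\qedhere
\]
\end{proof}

If $\pi^\circ$ is $\epsilon/4$-optimal, then $T=\lceil28\sqrt{CH}/\epsilon\rceil$ and $\alpha=\epsilon/(320HW)$ yield an $\epsilon$-optimal policy. Since $|u_t|\le B$, each loss varies by at most $4B^2$ over its class. Algorithm~\ref{alg} is therefore a $(2T,1,\delta)$-algorithm with $\delta=\alpha^2/(8B^2)$. The bound $W$ affects the required accuracy but not the number of rounds.

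\section{Sampled Transitions}

Inequality \eqref{eq:pointwise} holds transition by transition, and its right side does not involve $w$. As a result, the adaptively built functions $w_t$ and $u_t$ play no role in generalization.

Let $\mathfrak R_N$ be the largest of the Rademacher complexities, on $N$ independent transitions from $q$, of the three classes
\[
\{e\mapsto g(s,a)/W:g\in\cG\},\qquad\{e\mapsto v(s)/H:v\in\cV\},\qquad\{e\mapsto v(s')/H:v\in\cV\}.
\]

\begin{theorem}\label{thm:samples}
Let Assumptions~\ref{as:data}--\ref{as:real} hold. Run all steps of Algorithm~\ref{alg} on the same $N$ independent transitions, each with empirical excess risk at most $\alpha^2/2$. With probability at least $1-\zeta$,
\[
J^\star-J(\pi_{\bar g})\le2\big(J^\star-J(\pi^\circ)\big)+\frac{11\sqrt{CH}}{T}+O\bigg(HW\Big(\alpha+\mathfrak R_N+\sqrt{\tfrac{\log(3/\zeta)}{N}}\Big)\bigg).
\]
\end{theorem}

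The proof is in Appendix~\ref{app:samples}. If $\cG$ and $\cV$ are convex hulls of at most $K$ functions, then $N=O(H^2W^2\log(3K/\zeta)/\epsilon^2)$ transitions suffice. This is the order in $\epsilon$ attained by saddle-point methods. We do not claim that its dependence on $H$ and $W$ is optimal.

\section{Lower Bound}

Let $\mathfrak M(H,C,\epsilon)$ be the set of instances of horizon $H$ that satisfy Assumption~\ref{as:data} and have an $\epsilon/4$-optimal policy whose density ratio obeys $w^\circ\le H$ and $\E_q[(w^\circ)^2]\le C$. Theorem~\ref{thm:upper} applies to all of them, with $\cG=[0,H]^{\cS\times\cA}$ and $\cV=[0,H]^\cS$.

We begin with a general limit on the number of different outputs that an algorithm can be relied on to produce.

\begin{lemma}\label{lem:mart}
Let $(P_j)_{0\le j<L}$ be a martingale of transition kernels on a finite probability space, with $\cS,\cA,r,\mu,\gamma,q$ fixed. Suppose that each policy $\pi$ has a deterministic set of at most $K$ indices outside which it is never $\epsilon$-optimal for $P_j$. If an $(R,M,\delta)$-algorithm solves every realization of every $P_j$, then
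\[
(1+2M/\delta)^R\ge\frac{2L}{3K}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:mart}. The next lemma supplies a long martingale.

\begin{lemma}\label{lem:hard}
There are absolute constants $c_0,H_0>0$ with the following property. For $H\ge H_0$, $C\ge3$ and $0<\epsilon\le1/100$, there is a martingale of instances in $\mathfrak M(H,C,\epsilon)$ that satisfies the hypotheses of Lemma~\ref{lem:mart} with $K=8\log H$ and $L=2^D$, where
\[
D\ge c_0\min\bigg\{\frac1\epsilon\sqrt{\frac{CH}{\log H}},\ \frac{H}{\log H}\bigg\}.
\]
\end{lemma}

The construction, given in Appendix~\ref{app:hard}, is a binary tree of switches. A switch rotates a cycle of length $2m$ by one position, $m$ times in a row, in a hidden direction. When the direction is fixed, the two halves of the cycle are exchanged. When the kernel is averaged over the direction, the rotation becomes a random walk and the halves barely move. Revealing the directions one at a time connects the root to each of the $2^D$ leaves in turn. The agent must place a particle at the connected leaf and steer it against the accumulated noise. Coverage limits how rare particles can be, and hence how deep the tree can be before stray particles reach the root anyway.

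\begin{theorem}\label{thm:lower}
There are absolute constants $c,H_1>0$ with the following property. For $H\ge H_1$, $C\ge3$ and $0<\epsilon\le1/100$, every $(R,M,\delta)$-algorithm that solves all instances in $\mathfrak M(H,C,\epsilon)$ satisfies
\[
R\,\log(1+2M/\delta)\ \ge\ c\min\bigg\{\frac1\epsilon\sqrt{\frac{CH}{\log H}},\ \frac{H}{\log H}\bigg\}.
\]
\end{theorem}

\begin{proof}
The two lemmas give $R\log(1+2M/\delta)\ge D\log2-\log(12\log H)$. Since $D\ge c_0\sqrt{H/\log H}$, the right side is at least $D/2$ for large $H$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this gives our main result.

\begin{corollary}\label{cor:tight}
Let $\epsilon\le1/100$ and $3\le C\le\epsilon^2H$. For $M=1/\delta$ equal to any fixed, sufficiently large power of $H$, the least number of rounds needed to solve $\mathfrak M(H,C,\epsilon)$ is $\sqrt{CH}/\epsilon$, up to a factor $O(\log^{3/2}H)$. Algorithm~\ref{alg} attains this with one convex loss per round.
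\end{corollary}

In this range the factor $\sqrt C$ cannot be replaced by $\log C$, whether by returning to the relative entropy or by any other choice of loss. The case $R=M=1$ addresses the hope for a single objective.

\begin{corollary}\label{cor:single}
Suppose that for every state space there is a single-transition loss and a map from parameters to policies under which, throughout $\mathfrak M(H,3,1/100)$, excess risk $\delta$ implies $1/100$-optimality. Then $\delta\le\exp(-\Omega(\sqrt{H/\log H}))$.
\end{corollary}

The hard instances constrain only the first action, and they share their first transition. Both corollaries therefore remain true if the returned policy may consult the true $P(\cdot|s,\cdot)$ at its current state, as the REPS policy does.

\section{Conclusion}

In large state spaces, policy optimization does not reduce to one approximate minimization over single transitions. It does reduce to about $\sqrt{CH}/\epsilon$ of them, and the biased REPS objective is an optimal building block for this purpose.

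The results have three limits. First, rounds count minimization problems and not gradient steps, and the lower bound does not apply to min-max solvers or to double samples. Second, the hard instances have $\log|\cS|$ exponential in $D$, so the lower bound concerns guarantees that are free of $|\cS|$. This is to be expected, since a smoothed logarithmic loss has range $O(\log|\cS|)$ and fits the whole kernel in one round. Third, our bounds do not match when $\sqrt{CH}/\epsilon$ is much larger than $H$. We leave open whether $\widetilde O(H)$ rounds suffice there when only one policy is covered.

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Write $\pi=\pi_g$ and define
\[
\tau=\widehat A^{v^\star},\qquad \kappa=-A^{v^\star}\ge0,\qquad U=v^\star-v^\pi\in[0,H],\qquad h(x)=x+\frac{x^2}{2H}.
\]
Then $f=v^\star-\frac12h(U)$ and $1\le h'(U)\le2$. Below, $h'(U)$ is always evaluated at the current state $s$. Set
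\begin{equation}\label{eq:F}
F_g=2g\tau+\frac{\xi\tau^2}{2H}-(g+\xi)\,h'(U)\,\Delta U+\xi\,\Delta h(U)-2\Delta f.
\end{equation}

\paragraph{The pointwise bound.} By the formula for $f$,
\begin{equation}\label{eq:expand}
2\big(wr+(w-1)\Delta f\big)=2w\tau-(w+\xi)\Delta h(U)+\xi\,\Delta h(U)-2\Delta f.
\end{equation}
Young's inequality bounds the first term:
\[
2w\tau\le2g\tau+\frac{\xi\tau^2}{2H}+\frac{2H}{\xi}(w-g)^2.
\]
For the second term, note that $\gamma h(x)\ge h(\gamma x)$ and $\gamma U(s')=U(s)+\Delta U$. Since $h$ is quadratic,
\[
\Delta h(U)\ge h'(U)\Delta U+\frac{(\Delta U)^2}{2H}.
\]
Using $w+\xi\ge\xi$, we obtain
\begin{align*}
-(w+\xi)\Delta h(U)&\le-(g+\xi)h'(U)\Delta U+2|w-g|\,|\Delta U|-\frac{\xi(\Delta U)^2}{2H}\\
&\le-(g+\xi)h'(U)\Delta U+\frac{2H}{\xi}(w-g)^2.
\end{align*}
Substituting both bounds in \eqref{eq:expand} proves \eqref{eq:pointwise}.

\paragraph{The second moment of $\tau$.} Let $J_b=J(\pi_b)$. By \eqref{eq:flow}, $\E_q[\kappa]=J^\star-J_b\le1$. By convexity of the square,
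\[
\big(r+\gamma v^\star(s')\big)^2=\big((1-\gamma)Hr+\gamma v^\star(s')\big)^2\le Hr+\gamma v^\star(s')^2.
\]
The left side equals $(v^\star(s)+\tau)^2$, so $\tau^2\le Hr+\Delta\big((v^\star)^2\big)-2v^\star(s)\tau$. The middle term has nonpositive mean by \eqref{eq:flow}, and $\E[\tau\mid s,a]=-\kappa$. Hence
\begin{equation}\label{eq:var}
\E_q[\tau^2]\le HJ_b+2H(J^\star-J_b)\le2H.
\end{equation}

\paragraph{The mean of $F_g$.} We take the five terms of \eqref{eq:F} in order. The first has mean $-2\E_q[g\kappa]$. The second has mean at most $\xi$, by \eqref{eq:var}.

For the third, the Bellman equation for $v^\pi$ gives $\E_{a\sim\pi,\,s'\sim P}[\kappa+\Delta U\mid s]=0$ at every state. Since $\pi\propto\pi_b\,(g+\xi)$ and $h'(U)$ depends only on $s$,
\[
-\E_q\big[(g+\xi)h'(U)\Delta U\big]=\E_q\big[(g+\xi)h'(U)\kappa\big]\le2\E_q[g\kappa]+2\xi.
\]
The fourth term has nonpositive mean by \eqref{eq:flow}. The fifth has mean
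\[
2(1-\gamma)\E_\mu[f]\le(1-\gamma)\E_\mu[v^\star+v^\pi]=J^\star+J(\pi).
\]
Adding the five bounds proves \eqref{eq:mean}.\qed

\section{Proof of Lemma~\ref{lem:admm}}\label{app:admm}

\paragraph{Boundedness.} Let $y_t=u_{t-1}+w_t=\max\{u_{t-1},\,g_{t-1}+\eta\widehat A^{v_t}\}$. If $|u_{t-1}|\le B$, then $-\eta H\le y_t\le B$. It follows that $|u_t|=|y_t-g_t|\le B$ and $w_t=y_t-u_{t-1}\le2B$. Both bounds hold for all $t$ by induction.

\paragraph{The REPS step.} Inner products are in $L^2(\nu)$. Put $x_t=g_{t-1}-u_{t-1}$ and
\[
\mathcal L(w,v)=\ip{w}{x_t}-\tfrac12\|w\|^2+\eta\ip wr+\eta\ip{w-1}{\Delta v}.
\]
The objective of the REPS step is $\max_{w\ge0}\mathcal L(w,v)$, and at $v=v_t$ the maximizer is $w_t$. By the minimax theorem, the minimum of this objective over $\cV$ equals
\[
\max_{w\ge0}\ \big\{\eta\Phi(w)+\ip w{x_t}-\tfrac12\|w\|^2\big\}.
\]
Let $w^\sharp$ attain this maximum, and call its value $\mathcal L^\sharp$. Strong concavity in $w$ gives
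\[
\mathcal L^\sharp\le\mathcal L(w^\sharp,v_t)\le\mathcal L(w_t,v_t)-\tfrac12\|w_t-w^\sharp\|^2\le\mathcal L^\sharp+\tfrac12\alpha^2-\tfrac12\|w_t-w^\sharp\|^2,
\]
so $\|w_t-w^\sharp\|\le\alpha$. Since $\Phi$ is concave, optimality of $w^\sharp$ implies
\[
\eta\big(\Phi(w^\circ)-\Phi(w^\sharp)\big)\le\ip{w^\sharp-x_t}{w^\circ-w^\sharp}.
\]
The function $\Phi$ is $H$-Lipschitz. The map $w\mapsto\ip{w-x_t}{w^\circ-w}$ is concave, and its gradient at $w_t$ is $x_t+w^\circ-2w_t$, which is bounded by $5B$ in absolute value. Therefore
\begin{equation}\label{eq:step1}
\eta\big(\Phi(w^\circ)-\Phi(w_t)\big)\le\ip{w_t-x_t}{w^\circ-w_t}+6B\alpha.
\end{equation}

\paragraph{The regression step.} Let $g^\sharp$ be the projection of $y_t$ onto $\cG$. Then $\|g_t-g^\sharp\|\le\alpha$ and $\ip{y_t-g^\sharp}{w^\circ-g^\sharp}\le0$. The map $g\mapsto\ip{y_t-g}{w^\circ-g}$ is convex, and its gradient at $g_t$ is $g_t-w^\circ-u_t$, which is bounded by $2B$ in absolute value. Therefore
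\begin{equation}\label{eq:step2}
\ip{u_t}{w^\circ-g_t}\le2B\alpha.
\end{equation}

\paragraph{Telescoping.} The update of $u_t$ gives
\[
w_t-x_t=(g_t-g_{t-1})+u_t,\qquad w^\circ-w_t=(w^\circ-g_t)-(u_t-u_{t-1}).
\]
With $\mathcal E_t=\frac12\|g_t-w^\circ\|^2+\frac12\|u_t\|^2$, expanding the product yields
\[
\ip{w_t-x_t}{w^\circ-w_t}=\mathcal E_{t-1}-\mathcal E_t-\tfrac12\|g_t-g_{t-1}+u_t-u_{t-1}\|^2+\ip{u_t}{w^\circ-g_t}.
\]
Combine this with \eqref{eq:step1} and \eqref{eq:step2}, sum over $t$, and use concavity of $\Phi$:
\[
\eta T\big(\Phi(w^\circ)-\Phi(\bar w)\big)+\tfrac12\|u_T\|^2\le\tfrac12\|w^\circ-1\|^2+8BT\alpha.
\]
Since $u_T=T(\bar w-\bar g)$, dividing by $\eta T$ proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

We may assume $\xi\le1$ and $N\ge3W^2\log(3/\zeta)$, since otherwise the claimed bound exceeds one. Apply \eqref{eq:master} to the empirical distribution $\nu$. It remains to compare three empirical quantities with their means.

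The variable $(w^\circ-1)^2$ lies in $[0,W^2]$ and has mean at most $C$. By the multiplicative Chernoff bound, its empirical mean is at most $2C$, except with probability $\exp(-NC/(3W^2))\le\zeta/3$.

Next consider the families $\{F_g:g\in\cG\}$ and $\{w^\circ r+(w^\circ-1)\Delta v:v\in\cV\}$. In \eqref{eq:F} we have $U=h^{-1}(2v^\star-2f)$ with $f\in\cV$, and $h^{-1}$ is $1$-Lipschitz on $[0,\infty)$. Hence the members of each family have the form
\[
e\mapsto\psi_e\big(g(s,a)/W,\ v(s)/H,\ v(s')/H\big),\qquad g\in\cG,\ v\in\cV,
\]
for fixed maps $\psi_e$ that are $O(HW)$-bounded and $O(HW)$-Lipschitz on the relevant arguments. Extend these maps to $\mathbb R^3$ with the same Lipschitz constant.

The contraction inequality of \citet{maurer} states that, for $\beta$-Lipschitz maps $\psi_i$, any class of vector-valued functions $\phi$, and independent uniform signs,
\[
\E\sup_\phi\sum_i\sigma_i\psi_i(\phi(e_i))\le\sqrt2\,\beta\ \E\sup_\phi\sum_{i,k}\sigma_{ik}\phi_k(e_i).
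\]
Both families therefore have Rademacher complexity $O(HW\mathfrak R_N)$. By symmetrization and McDiarmid's inequality, except with probability $2\zeta/3$,
\[
\E_\nu[F_g]\le\E_q[F_g]+\Gamma\ \text{ for all }g\in\cG,\qquad\Phi(w^\circ)\ge J(\pi^\circ)-\Gamma,
\]
where $\Gamma=O\big(HW(\mathfrak R_N+\sqrt{\log(3/\zeta)/N})\big)$. Now \eqref{eq:mean} and \eqref{eq:master} give
\[
J^\star+J(\pi_{\bar g})+3\xi\ge2J(\pi^\circ)-8\xi-80HW\alpha-3\Gamma,
\]
which is the claim.\qed

\section{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

Let $(\mathcal F_j)$ be the filtration generated by the kernels.

\paragraph{A lazy oracle.} For a loss $\ell$, let $\mathcal R_j(\theta)$ be its risk under $q$ and $P_j$. Fix a rule that selects a $\delta/2$-minimizer for each loss and kernel, and let $\theta_0$ be its selection for $P_0$. For $j\ge1$, put $\theta_j=\theta_{j-1}$ if this is still a $\delta$-minimizer of $\mathcal R_j$. Otherwise let $\theta_j$ be the selection for $P_j$, and say that $\ell$ \emph{switches} at $j$. The map $\ell\mapsto\theta_j$ is a $\delta$-oracle for $P_j$, and it is determined by $\mathcal F_j$.

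Fix an index $i$ and an $\mathcal F_i$-measurable loss. For $j\ge i$ let $X_j=\mathcal R_j(\theta_j)-\mathcal R_j(\theta_i)$, so that $X_i=0$ and $X_j\ge-1$. A switch lowers the risk by at least $\delta/2$, hence
\[
X_j+\tfrac\delta2\,\mathbf 1\{\ell\text{ switches at }j\}\le\mathcal R_j(\theta_{j-1})-\mathcal R_j(\theta_i).
\]
Risks are linear in the kernel, so the right side has conditional mean $X_{j-1}$ given $\mathcal F_{j-1}$. Summing over $j>i$ gives
\begin{equation}\label{eq:switch}
\E[\text{number of switches of }\ell\text{ after }i\mid\mathcal F_i]\le2/\delta.
\end{equation}

\paragraph{Counting outputs.} Fix the algorithm's random seed, and run it against the oracle of each index $j$. Call $j$ a \emph{$t$-break} if $j=0$, or if the first $t$ rounds of run $j$ differ from those of run $j-1$. Let $N_t$ be the number of $t$-breaks, so $N_0=1$.

Suppose that $j$ is a $(t+1)$-break but not a $t$-break, and let $i<j$ be the last $t$-break before it. Runs $i,\dots,j$ submit the same losses in round $t+1$, and one of these losses switches at $j$. The event that $i$ is a $t$-break and the losses submitted in run $i$ are $\mathcal F_i$-measurable. By \eqref{eq:switch},
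\[
\E[N_{t+1}]\le(1+2M/\delta)\,\E[N_t].
\]
The $L$ runs return at most $N_R$ different policies, so at most $KN_R$ of the runs succeed. Averaging over the seed and the martingale gives $2L/3\le K(1+2M/\delta)^R$.\qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

\subsection{Parameters}

Logarithms are natural. Set
\[
l=\lceil\log(32H)\rceil,\qquad k=\max\Big\{2,\Big\lceil\big(96\epsilon^2H/(Cl)\big)^{1/4}\Big\rceil\Big\},\qquad m=32k^2l,\qquad b=8kl,
\]
\[
D=\lfloor H/(4m)\rfloor,\qquad n=256Dl+16m,\qquad\rho=4\epsilon.
\]
Then $b\le m/8$, $b^2=2ml$, and $m=O(\max\{l,\epsilon\sqrt{Hl/C}\})$. For $H\ge H_0$ we thus have $m\le H/32$. This gives $D\ge H/(8m)$, which is the claimed bound on $D$. It also gives $n\le2H/k^2+H/2\le H$.

\subsection{The instances}

Take a complete binary tree of height $D$, with leaves numbered $0,\dots,2^D-1$ from left to right. A \emph{register} is a word of $m$ bits with sites $0,\dots,m-1$, and a bit equal to one is a \emph{particle}. We use three sets of sites:
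\[
\text{margin}=[0,b)\cup[m-b,m),\qquad\text{middle}=\big[\tfrac m4,\tfrac{3m}4\big),\qquad\text{core}=\big[\tfrac{3m}8,\tfrac{5m}8\big).
\]
The core is half of the middle, and the margin is disjoint from both. A \emph{fresh} bit is an independent Bernoulli$(1/n)$ variable. The actions are $1,\dots,n$, where $n$ is even, and the behavior policy is uniform. Every non-absorbing state records the time.

Given a sign $\sigma_x\in\{\pm1\}$ for each internal node $x$, define a kernel $P^\sigma$ as follows.

\paragraph{Start.} With probability $\rho$, the initial state is a \emph{choice state}: an array $z$ of independent uniform labels $z_{j,i}\in\{1,\dots,n\}$, one for each leaf $j$ and site $i$. Action $a$ leads to the state in which leaf $j$ holds the register $(\mathbf 1\{z_{j,i}=a\})_i$.

With probability $1-\rho$, the initial state is a single \emph{free state}. There an odd action leads to an absorbing exit state with reward one, and an even action fills all leaf registers with fresh bits.

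\paragraph{Levels.} Level $d=1,\dots,D$ takes $m+1$ steps. It replaces the registers at height $d-1$ by registers at height $d$, treating all nodes $x$ of height $d$ in parallel.
\begin{itemize}
\item \emph{Rotation} ($m$ steps). The registers of the left and right children of $x$ form the first and second halves of a cyclic word of length $2m$. Each step rotates this word by $\sigma_x$ positions, whatever the action.
\item \emph{Merge} (one step). The second half is discarded, and the first half becomes the register of $x$ after three operations. Its margin is replaced by fresh bits. If the action is odd, its core is exchanged with the rest of the middle by a fixed pairing of sites. Finally, its core is cyclically shifted by an independent uniform amount.
\end{itemize}

\paragraph{End.} At time $\Lambda=1+D(m+1)$ the state is the register of the root. It is absorbing, and it has reward one if there is a particle in its middle. We call this event \emph{success}. All other rewards are zero. Since $\Lambda\le H/2$, we have $\gamma^\Lambda\ge1/2$.

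\paragraph{The martingale.} Draw the signs independently and uniformly. Call $x$ \emph{open at index $j$} if the leftmost leaf of its right subtree has number at most $j$, and \emph{closed} otherwise. The set of open nodes grows with $j$, so
\[
P_j=\E\big[P^\sigma\mid\sigma_x,\ x\text{ open at }j\big]
\]
is a martingale. Under $P_j$, an open node exchanges the two halves of its word exactly. A closed node draws a new sign at every step, so its total rotation is a sum of $m$ independent signs.

Let $x_0,\dots,x_D$ be the path from leaf $j$ to the root. The node $x_d$ is open exactly when $x_{d-1}$ is its right child. Put $Z_d=0$ if $x_d$ is open, and let $Z_d$ be its total rotation otherwise. In both cases, level $d$ rotates site $i$ of the register of $x_{d-1}$ to position $i+Z_d$ modulo $2m$. The variable $Z_d$ is symmetric and independent of everything before level $d$. By Hoeffding's inequality,
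\begin{equation}\label{eq:tail}
\Pr\big[\max_d|Z_d|>b\big]\le2De^{-b^2/(2m)}=2De^{-l}\le\tfrac1{16}.
\end{equation}

Under the behavior policy, the leaf registers consist of fresh bits. Every later step permutes, discards or refreshes bits, independently of their values. So at every time the registers consist of fresh bits, and $q$ is the same for all realizations of all $P_j$. The behavior policy enters the tree with probability at least $1/2$.

\subsection{A covered near-optimal policy}

Fix a realization of $P_j$, and consider the following process. At the free state, play a uniform odd action. At a choice state, draw a site $X$ uniformly from the core and play $a=z_{j,X}$. Mark the resulting particle at site $X$ of leaf $j$, and track it until it is discarded or refreshed. At a merge step, play a uniform odd action if the marked particle is in the middle but outside the core, and a uniform even action otherwise. At all other steps, play uniformly.

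Given the whole past, including the mark, the next state has law $P_j(\cdot|s,a)$. The visitation distribution of the process therefore satisfies \eqref{eq:flow}, and it equals $\lambda^{\pi^\circ}$ for a stationary policy $\pi^\circ$.

\paragraph{Return.} If $|Z_d|\le b$ for all $d$, the marked particle is in the middle before each merge and in the core after it. By \eqref{eq:tail},
\begin{equation}\label{eq:good}
J(\pi^\circ)\ge(1-\rho)\gamma+\tfrac{15}{16}\rho\gamma^\Lambda.
\end{equation}
For any policy $\pi$, let $p(\pi)$ be its probability of success from a random choice state. Then
\begin{equation}\label{eq:any}
J(\pi)\le(1-\rho)\gamma+\rho\gamma^\Lambda p(\pi).
\end{equation}
Hence $J^\star-J(\pi^\circ)\le\rho/16=\epsilon/4$.

\paragraph{Coverage.} Condition on starting at a choice state. We claim that at every time $t\ge1$:
\begin{enumerate}
\item given the location of the mark, or its absence, all unmarked bits are fresh;
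\item the mark is at any given location $i$ with probability $\omega_i\le4/m$.
\end{enumerate}
Both statements hold at time one. The first persists because later actions depend only on the mark and on independent randomness. The second is preserved by rotations, which are mixtures of permutations. A merge spreads the mass of the middle uniformly over the $m/4$ sites of the core and adds mass nowhere else, so it preserves the second statement too.

Let $(Y_i)$ be the bits of the state. Relative to fresh bits, the state has density $1+\sum_i\omega_i(nY_i-1)$. This density is at most $n$, and its second moment is at most $1+n\sum_i\omega_i^2\le1+4n/m$. Given the state, the action has density at most two relative to the uniform law.

Let $\lambda_t$ and $q_t$ be the laws of $(s_t,a_t)$ under the process and under the behavior policy. We bound the contributions to $\sum_{s,a}\lambda_t^2/q_t$.
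\begin{itemize}
\item The free state at $t=0$, and the exit state at $t\ge1$, contribute at most $2$.
\item The choice states at $t=0$ contribute $\rho n\Pr[z_{j,X}=z_{j,X'}]\le\rho(1+4n/m)$, where $X'$ is an independent copy of $X$.
\item The tree at $t\ge1$ has mass $\rho$ under $\lambda_t$ and mass at least $1/2$ under $q_t$. It contributes at most $4\rho^2(1+4n/m)$.
\end{itemize}
In each case $\lambda_t/q_t\le n$, so $w^\circ\le n\le H$. The map $(\lambda,q)\mapsto\lambda^2/q$ is jointly convex, time zero has weight $1/H$, and $1+4n/m=65+32D/k^2$. Using $\epsilon\le1/100$ and $D\le H/(128k^2l)$, we get
\[
\E_q[(w^\circ)^2]\le2+\Big(\frac{4\epsilon}H+64\epsilon^2\Big)\Big(65+\frac{32D}{k^2}\Big)\le\frac52+\frac{16\epsilon^2H}{k^4l}\le\frac52+\frac C6\le C.
\]
Thus every instance belongs to $\mathfrak M(H,C,\epsilon)$.

\subsection{A near-optimal policy must use the connected leaf}

Let $\beta_j(\pi)$ be the probability that, from a random choice state, the first action of $\pi$ puts at least one particle in leaf $j$. This number does not depend on the instance. We show that under $P_j$,
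\begin{equation}\label{eq:leaf}
p(\pi)\le\beta_j(\pi)+\tfrac3{16}.
\end{equation}

Define $\varphi(i)=\min\{1,\,4i/m,\,4(m-i)/m\}$ on $[0,m]$, and $\varphi=0$ elsewhere. This function is concave on $[0,m]$ and equals one on the middle. Let $Y^d$ be the register of $x_d$ when it is created, and put
\[
\Psi_d=\sum_{i\notin\text{margin}}\varphi(i)\,Y^d_i.
\]
Let $G_d$ be the event that $Y^0$ has no particle and that $|Z_1|,\dots,|Z_d|\le b$.

If $|Z_d|\le b$, then after the rotations every non-margin site of the first half holds a bit of $Y^{d-1}$. Whatever the action, the merge moves bits only within the middle, where $\varphi$ is constant. So on $G_d$,
\[
\Psi_d\le\sum_{i=0}^{m-1}\varphi(i+Z_d)\,Y^{d-1}_i.
\]
For $i$ outside the margin, $i\pm b$ lies in $[0,m]$. Symmetry and concavity then give
\[
\E\big[\varphi(i+Z_d)\mathbf 1\{|Z_d|\le b\}\big]\le\varphi(i).
\]
For each of the $2b$ sites $i$ in the margin, $\varphi(i+Z_d)\le8b/m$ on $G_d$. The corresponding bits are zero on $G_0$ when $d=1$, and they are fresh when $d>1$. Therefore
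\[
\E[\Psi_d\mathbf 1_{G_d}]\le\E[\Psi_{d-1}\mathbf 1_{G_{d-1}}]+\frac{16b^2}{mn}.
\]
Since $\Psi_0=0$ on $G_0$, we obtain $\E[\Psi_D\mathbf 1_{G_D}]\le32Dl/n\le1/8$. Success implies $\Psi_D\ge1$. Markov's inequality and \eqref{eq:tail} now prove \eqref{eq:leaf}.

If $\pi$ is $\epsilon$-optimal for $P_j$, then \eqref{eq:good}, \eqref{eq:any} and $\rho\gamma^\Lambda\ge2\epsilon$ give $p(\pi)\ge\frac{15}{16}-\frac12=\frac7{16}$. By \eqref{eq:leaf}, $\beta_j(\pi)\ge1/4$.

\subsection{One policy serves few leaves}

Let $I=\{j:\beta_j(\pi)\ge1/4\}$. For each action $a$, let $S_a$ be the number of leaves in $I$ that carry the label $a$ in the random array $z$. This is a sum of $|I|$ independent indicators, each of mean at most $m/n\le1/16$. Hence $\E[\exp(S_a)]\le\exp(|I|/8)$, and by Jensen's inequality,
\[
\frac{|I|}4\le\sum_{j\in I}\beta_j(\pi)\le\E\big[\max_aS_a\big]\le\log\sum_a\E[\exp(S_a)]\le\log n+\frac{|I|}8.
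\]
So $|I|\le8\log n\le8\log H$, and $\pi$ is never $\epsilon$-optimal at an index outside $I$.\qed

\end{document}
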